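# Linear Convergence for Matrix-norm Regularization without Strong Convexity: A Subspace Boosting Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosting minimizes a smooth convex loss plus a matrix norm by collecting one rank-one matrix per oracle call. Zhang, Yu and Schuurmans showed that $O(1/\epsilon)$ calls give accuracy $\epsilon$. For the trace norm we reduce this to $O(\log(1/\epsilon))$, assuming no strong convexity, quadratic growth, strict complementarity or bound on the rank. The oracle is unchanged, and the gain comes from a smoothed corrective step in the subspace spanned by its answers. For a nonnegative loss $L$ that is $\beta$-smooth in Frobenius norm and a regularization constant $\lambda$, the method makes $O(\kappa\log(L(0)/\epsilon))$ calls in any dimension, where $\kappa=\beta L(0)/\lambda^2$. We prove that this is optimal among span methods. We also show that an oracle of constant accuracy suffices, and extend linear convergence to latent multiview models.

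## 1 Introduction

Matrix completion, multitask learning and convex dictionary learning all lead to the problem

$$\min_{X\in\mathbb R^{n\times m}} f(X):=L(X)+\lambda\gamma(X),\tag{1}$$

where $L$ is a smooth convex loss, $\lambda>0$, and $\gamma$ is a norm that favors low rank, most often the trace norm. Proximal methods for (1) need a singular value decomposition at every step. Boosting, also known as generalized conditional gradient, instead calls an oracle for one leading singular pair. The number of calls bounds both the spectral computations performed and the rank of the model. The main theorem of [1] shows that $O(1/\epsilon)$ calls suffice (see also [2, 3]), and [1] conjectures that this order cannot be improved.

Faster dimension-free rates have since been obtained, mostly for constrained versions of (1), under further assumptions. The linear rates in [1, Theorem 2] and [4] require strong convexity. [5] assumes quadratic growth and strict complementarity, while [6] assumes quadratic growth and that all minimizers have the same rank. [7] needs only a spectral gap in the optimal gradient, but is restricted to rank-one solutions. For higher rank without a growth condition, [8] uses such a gap to obtain $O(1/\sqrt\epsilon)$ low-rank decompositions after a burn-in. Cutting plane methods [9, 10] are logarithmic in $1/\epsilon$ without these assumptions, but their oracle counts are at least proportional to $nm$.

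We show that the penalty itself is enough. Our main result, in Section 2, is a boosting algorithm that converges linearly on every trace norm regularized problem with a smooth convex loss bounded from below. For losses that are smooth in Frobenius norm, it improves the guarantee of [1] as follows:

$$O\Big(\kappa\,\frac{L(0)}{\epsilon}\Big)\quad\longrightarrow\quad O\Big(\kappa\log\frac{L(0)}{\epsilon}\Big),\qquad \kappa=\frac{\beta L(0)}{\lambda^2}.$$

To our knowledge, this is the first dimension-free linear rate that needs no condition on the solution. Section 3 weakens the oracle, Section 4 treats general dictionary norms, and Section 5 gives a matching lower bound and discusses the conjecture of [1].

Several ingredients are borrowed. Re-optimizing over the span of past singular vectors appears in [11] and, in related forms, in [5, 12]. Our potential function follows the potential reduction and center methods of [13, 14], and measuring the progress of a cut by a logarithmic barrier is standard for analytic center methods [15]. What is new is the proof that each oracle call lowers this potential by an absolute constant, while the total decrease required is independent of the dimension.

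Our bounds count oracle calls and rank. As in the analysis of totally corrective boosting, we assume that a convex subproblem is solved exactly at each iteration. For the trace norm it has at most $k^2+1$ variables at iteration $k$. We claim no improvement in the number of gradient evaluations.

**Notation** We write $\|\cdot\|$ for the Euclidean norm of a vector, and $\|\cdot\|_F$, $\|\cdot\|_{\rm tr}$, $\|\cdot\|_{\rm sp}$ for the Frobenius, trace and spectral norms. The dual norm of $\gamma$ is $\gamma^\circ$, and $\sigma_i(X)$ is the $i$-th largest singular value. We set $\mathcal D(X)=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$, whose nonzero eigenvalues are the nonzero values $\pm\sigma_i(X)$. For a fixed minimizer $X^*$ of (1), let $f^*=f(X^*)$, $s^*=\gamma(X^*)$ and $G^*=-\nabla L(X^*)$. Finally, $\Delta=L(0)$.

## 2 The Subspace Boosting Framework

Except in Section 4, $\gamma$ is the trace norm. Given subspaces $\mathcal U\subseteq\mathbb R^n$ and $\mathcal V\subseteq\mathbb R^m$, let $\mathcal S$ be the space of matrices with columns in $\mathcal U$ and rows in $\mathcal V$. If projecting a unit rank-one matrix onto $\mathcal S$ moves it by $\rho$ in Frobenius norm, then its trace norm falls to $\sqrt{1-\rho^2}$. Thus the penalty supplies curvature in the directions that optimization over $\mathcal S$ cannot reach.

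To exploit this with one new direction at a time, we smooth part of the penalty. Define

$$\phi(Z)=\max_{\|\Gamma\|_{\rm sp}<1}\ \langle\Gamma,Z\rangle+\log\det\big(I-\mathcal D(\Gamma)\big).\tag{2}$$

By von Neumann's trace inequality, the maximizer $\Gamma$ shares its singular vectors with $Z$, and its singular values $h_i\in[0,1)$ solve

$$\sigma_i(Z)=\frac{2h_i}{1-h_i^2}.\tag{3}$$

For parameters $\tau\in(0,\lambda]$ and $N\ge1$, and a lower bound $\ell<f^*$, define the potential

$$\Psi_\ell(X,\mu)=\frac{L(X)+(\lambda-\tau)\gamma(X)-\ell}{\mu}+\phi\Big(\frac{\tau X}{\mu}\Big)+N\log\mu,\qquad \mu>0.\tag{4}$$

It is convex in the variables $(X/\mu,1/\mu)$. On $\mathcal S$, both spectral terms depend only on the small matrix representing $X$ in orthonormal bases of $\mathcal U$ and $\mathcal V$.

### 2.1 The algorithm

Each iteration minimizes the potential and calls the usual oracle at the current gradient. It then either *expands* the subspaces or *raises* the lower bound. Quantities that are not updated keep their values.

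> **Algorithm 1: Subspace boosting.**
>
> **Require:** the smoothness constant $\beta$, $\ \tau\in(0,\lambda]$, and $N\ge\max\{1,3\beta s^*/\tau\}$.
>
> Set $\mathcal U_0=\{0\}$, $\mathcal V_0=\{0\}$, $\ell_0=-\Delta$, $\hat X_0=0$. For $k=0,1,\dots$:
>
> 1. Let $(X_k,\mu_k)$ minimize $\Psi_{\ell_k}$ over $\mathcal S_k\times(0,\infty)$.
> 2. Set $G_k=-\nabla L(X_k)$ and $\xi_k=\beta\mu_k/\tau$.
> 3. Find unit vectors $u,v$ maximizing $u^\top G_kv$.
> 4. If $u^\top G_kv>\lambda+\xi_k$, *expand*: $\mathcal U_{k+1}=\mathcal U_k+\mathbb Ru$ and $\mathcal V_{k+1}=\mathcal V_k+\mathbb Rv$.
> 5. Otherwise, *raise*: $\ell_{k+1}=\ell_k+N\mu_k/3$ and $\hat X_{k+1}=X_k$.

### 2.2 Rates of convergence

**Assumption 1** *$L$ is convex, differentiable and nonnegative, with $\Delta>0$. For some $\beta>0$ and all $X,Y$,*
$$\gamma^\circ\big(\nabla L(X)-\nabla L(Y)\big)\le\beta\,\gamma(X-Y).$$

Nonnegativity normalizes a loss that is bounded from below, as it is in [1]. The smoothness condition is the global form of the curvature condition in [1], and it holds for the squared and logistic losses. Since $s^*\le\Delta/\lambda$, a valid $N$ can be chosen without knowing $X^*$.

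Optimality gives $\|G^*\|_{\rm sp}\le\lambda$. Our rate depends on a soft count of the singular values of $G^*$ within $\tau$ of this limit:

$$r_\tau=\sum_i\Big(1-\frac{\lambda-\sigma_i(G^*)}{\tau}\Big)_+^2 .$$

**Theorem 1 (Linear convergence)** *Under Assumption 1, Algorithm 1 is well defined. After $k$ oracle calls, $\hat X_k$ has rank at most $k$ and*

$$f(\hat X_k)-f^*\le4\Delta\Big(1+\frac{3k}{N}\Big)\exp\Big(-\frac{k}{36(N+r_\tau)}\Big).\tag{5}$$

Appendix A contains the proof. For the usual notion of smoothness, $r_\tau$ can be bounded in advance.

**Corollary 1** *Suppose $L$ is convex and nonnegative, and $\nabla L$ is $\beta$-Lipschitz in Frobenius norm. Let $\kappa=\beta\Delta/\lambda^2$. If $\kappa\le1/2$, then $X=0$ is optimal. Otherwise, the choice $\tau=\lambda$, $N=3\kappa$ gives*

$$f(\hat X_k)-f^*\le4\Delta\Big(1+\frac k\kappa\Big)\exp\Big(-\frac{k}{180\kappa}\Big).$$

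*Hence $O(\kappa\log(\Delta/\epsilon))$ oracle calls suffice for any $\epsilon\le\Delta/2$.*

**Proof:** A gradient step cannot make $L$ negative, so $\|\nabla L(X)\|_F^2\le2\beta L(X)$. At $X=0$ this proves the first claim. At $X^*$ it gives $r_\lambda=\|G^*\|_F^2/\lambda^2\le2\kappa$. Assumption 1 holds with the same $\beta$, and $\beta s^*/\lambda\le\kappa$, so (5) applies. ■

For comparison, the curvature constant on the ball of radius $\Delta/\lambda$ is at most $4\kappa\Delta$, so [1, Theorem 1] gives $16\kappa\Delta/(k+2)$. That theorem can be the better one when $\lambda$ is very small or the required accuracy is low. Running both algorithms achieves the better guarantee with twice the calls.

**Remark** A spectral gap is not required, but it helps. If $\tau\le\lambda-\sigma_{p+1}(G^*)$, then $r_\tau\le p$. With the smallest admissible $N$, the logarithm is multiplied by $O(1+p+\beta s^*/\tau)$, so the rank parameter and the inverse gap enter additively.

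## 3 An Oracle of Constant Accuracy

Step 3 need not be solved precisely. Fix an iteration and drop its index. Let $\Gamma$ be the maximizer in (2) at $Z=\tau X/\mu$, and set

$$M=I-\mathcal D(\Gamma),\qquad H=\lambda I-\mathcal D(G),\qquad K=\tau M+\xi I.$$

Define the *edge* of a nonzero vector $z=(u,v)\in\mathbb R^{n+m}$ by

$$e(z)=\frac{z^\top(\tau M-H)z}{z^\top Kz}=1+\frac{2u^\top Gv-(\lambda+\xi)\|z\|^2}{z^\top Kz}.\tag{6}$$

Every pair added by Algorithm 1 has edge greater than one, but any constant positive edge gives constant progress. This suggests replacing Step 3 by a short Lanczos run on

$$B=K^{-1/2}(\tau M-H)K^{-1/2},$$

started uniformly at random on the sphere. If $y$ is the resulting leading Ritz vector, we expand by $(u,v)=K^{-1/2}y$ when this vector has edge at least $1/2$, and raise otherwise.

**Proposition 1** *Let $\zeta\in(0,1)$. With $O\big(\sqrt{\lambda/\tau}\,\log((n+m)/\zeta)\big)$ Lanczos steps per call, this variant satisfies (5), with $144$ in place of $36$, with probability at least $1-k\zeta$.*

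The proof is in Appendix B. Given the factored SVD of $X$, a Lanczos step costs one product with each of $G$ and $G^\top$, plus $O((k+1)(n+m))$ operations. In the setting of Corollary 1, an oracle call thus takes logarithmically many matrix-vector products.

## 4 General Dictionary Norms and Multiple Views

Let $\|\cdot\|_C$ be any norm on $\mathbb R^n$, and let $\gamma$ be the gauge of the convex hull of

$$\{uv^\top:\|u\|_C\le1,\ \|v\|\le1\}.$$

These are the regularizers of [1] with a Euclidean row norm. They include the multiview model, where $\|u\|_C=\max_t\|u^{(t)}\|$. Here $n$ is the number of features and $m$ the number of examples.

Let $\Theta=\{A\succeq0: u^\top Au\le\|u\|_C^2\text{ for all }u\}$. This compact convex set contains a positive definite matrix. Let $A_0$ maximize the determinant over $\Theta$, and replace (2) by

$$\phi(Z)=\max_{A\in\Theta,\ \Gamma:\ M\succ0}\ \langle\Gamma,Z\rangle+\log\frac{\det M}{\det A_0},\qquad M=\begin{pmatrix}A&-\Gamma\\-\Gamma^\top&I\end{pmatrix}.\tag{7}$$

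Run Algorithm 1 with $\tau=\lambda$ and $\mathcal U_0=\mathbb R^n$, maximizing over $\|u\|_C\le1$, $\|v\|\le1$ in Step 3.

**Theorem 2** *Under Assumption 1, for every norm $\|\cdot\|_C$ and every $m$,*

$$f(\hat X_k)-f^*\le4\Delta\Big(1+\frac{3n}{N}\Big)\exp\Big(-\frac{k}{36(N+n)}\Big).$$

The proof is in Appendix C. The corrective step now involves $n\times k$ matrices and optimization over $\Theta$, which for a general norm may be as hard as the oracle. For two views, $\Theta$ is explicit. Yuan's lemma [16] states that if the maximum of two quadratic forms is nonnegative everywhere, then some convex combination of them is positive semidefinite. Hence $A\in\Theta$ exactly when $0\preceq A\preceq\operatorname{diag}(\rho I,(1-\rho)I)$ for some $\rho\in[0,1]$.

## 5 Lower Bounds

We return to the trace norm. A *span method* builds subspaces $\{0\}=\mathcal V_0\subseteq\mathcal V_1\subseteq\cdots$ of $\mathbb R^m$. To form $\mathcal V_{j+1}$, it may evaluate $\nabla L$ at any number of matrices with rows in $\mathcal V_j$. It then adds one vector from the span of $\mathcal V_j$ and the rows of these gradients. After $k$ steps it outputs a matrix with rows in $\mathcal V_k$.

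This class contains Algorithm 1 and the vanilla and totally corrective algorithms of [1]. It does not cover random starting vectors, or local search that leaves the current row space.

**Theorem 3** *For all integers $p,k\ge1$, there is a problem satisfying the hypotheses of Corollary 1, with $102p\le\kappa\le136p$, on which the output $X$ of every $k$-step span method satisfies*

$$f(X)-f^*>\frac{\Delta}{512}\,3^{-4k/p}.$$

Thus span methods need $\Omega(\kappa\log(\Delta/\epsilon))$ steps once $\kappa$ and $\Delta/\epsilon$ exceed absolute constants, matching Corollary 1. The hard loss is even strongly convex.

The next result adapts the standard sparsity argument for conditional gradient methods (see [17]). It shows that $r_\tau$ cannot be dropped from Theorem 1.

**Proposition 2** *For every $k\ge1$, there is a problem satisfying Assumption 1 with $\lambda=1$ and $\beta=\Delta=2$, on which every $X$ of rank at most $k$ has $f(X)-f^*\ge1/(4(k+1))$.*

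Both proofs are in Appendix D. The $1/\epsilon$ lower bound conjectured in [1] therefore holds in the worst case over dimensions when smoothness is measured in the trace norm. Once correction within the span is allowed, it fails on every fixed trace norm problem satisfying Assumption 1, and it fails uniformly over dimensions when smoothness is measured in Frobenius norm.

## 6 Conclusion and Outlook

A positive trace norm penalty suffices for boosting to converge linearly, and $\Theta(\kappa\log(\Delta/\epsilon))$ is the dimension-free complexity of span methods. It remains open whether the same rate holds when the corrective step minimizes $f$ itself, and how many gradient evaluations are needed to attain it.

# Supplementary Material

## A Proof of Theorem 1

We prove a slightly more general statement. Suppose every expansion adds a pair of edge at least $\alpha\in(0,1]$, and every raise occurs with $\gamma^\circ(G)\le\lambda+\xi$. Then (5) holds with $36/\alpha^2$ in place of $36$. Algorithm 1 is the case $\alpha=1$.

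Throughout, $\omega(t)=t-1-\log t\ge0$ and $\tilde L=L+(\lambda-\tau)\gamma\ge0$. We use the notation of Section 3, and a subscript $+$ refers to the next iteration.

### A.1 The smoothed norm

**Lemma 1** *Let $\Gamma,\Gamma_+$ be the maximizers in (2) at arbitrary $Z,Z_+$, with corresponding matrices $M,M_+$.*

*(a) $\phi$ is convex and differentiable, $\phi(0)=0$, and $\nabla\phi(Z)=\Gamma$. If $Z\in\mathcal S$, then $\Gamma\in\mathcal S$.*

*(b) If $t_i$ are the eigenvalues of $M^{-1}M_+$, then $\phi(Z)-\phi(Z_+)-\langle\Gamma_+,Z-Z_+\rangle\ge\sum_i\omega(t_i)$.*

*(c) $\gamma(Z)-\langle\Gamma,Z\rangle\le\operatorname{rank}Z$.*

*(d) If $\gamma^\circ(\Gamma')\le1$ and $\theta\in[0,1)$, then $\phi(Z)\ge\theta\langle\Gamma',Z\rangle+\|\Gamma'\|_F^2\log(1-\theta)$.*

**Proof:** Strict concavity makes the maximizer unique, which with (3) gives (a). First-order optimality at $Z$ gives

$$\langle\Gamma_+-\Gamma,Z\rangle+\operatorname{tr}(M^{-1}M_+-I)\le0.\tag{8}$$

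The left side of (b) equals $\langle\Gamma-\Gamma_+,Z\rangle-\log\det(M^{-1}M_+)$, so (8) proves (b). By (3), the left side of (c) is $\sum_i2h_i/(1+h_i)\le\operatorname{rank}Z$. For (d), insert $\theta\Gamma'$ in (2) and use
$$\log(1-\theta^2y)\ge y\log(1-\theta^2)\ge y\log(1-\theta),\qquad y\in[0,1].\qquad■$$

### A.2 The corrective step

Let $P$ be the orthogonal projection onto $\mathcal S$.

**Lemma 2** *If $\ell<f^*$, Step 1 has a minimizer. Every minimizer satisfies, for some $S\in\mathcal S\cap\partial\gamma(X)$,*

$$PG=(\lambda-\tau)S+\tau\Gamma,\qquad L(X)+\langle G,X\rangle=\ell+N\mu.\tag{9}$$

*If also $\gamma^\circ(G)\le\lambda+\xi$, then $\ell_+=\ell+N\mu/3$ satisfies $\ell_+<f^*$ and*

$$f(X)-f^*\le\Big(1+\frac{3\operatorname{rank}X}{N}\Big)(f^*-\ell_+).\tag{10}$$

**Proof:** Choose $\theta\in(0,1)$ with $\theta f^*>\ell$. Lemma 1(d), with $\Gamma'\in\partial\gamma(X)$, gives

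$$\Psi_\ell(X,\mu)\ge\frac{\theta f(X)-\ell}{\mu}+N\log\mu+n\log(1-\theta).$$

Since $f$ is coercive, the sublevel sets of $\Psi_\ell$ are compact in $\mathcal S\times(0,\infty)$, and a minimizer exists.

Optimality in $X$ is the first identity in (9). We may take $S\in\mathcal S$ because $P$ does not increase $\gamma^\circ$ and preserves inner products with $X$. Optimality in $\mu$ reads $\tilde L(X)+\tau\langle\Gamma,X\rangle=\ell+N\mu$, which is the second identity.

Now suppose $\gamma^\circ(G)\le\lambda+\xi$. By convexity and (9), $L(X^*)+\langle G,X^*\rangle\ge\ell+N\mu$. Hence

$$f^*\ge\ell+N\mu-\xi s^*\ge\ell+\tfrac23N\mu,$$

so $f^*-\ell_+\ge N\mu/3>0$. Also, (9) and Lemma 1(c) give

$$f(X)=\ell+N\mu+\mu\big(\gamma(Z)-\langle\Gamma,Z\rangle\big)\le f^*+\mu\,(N/3+\operatorname{rank}X).$$

These two estimates prove (10). ■

As $\ell_0<0\le f^*$, induction shows that $\ell_k<f^*$ for all $k$, so the algorithm is well defined. Let $\Psi_k$ be the minimum in Step 1, and let $\delta=\Psi_k-\Psi_{k+1}$. Define the nonnegative quantity

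$$D_\gamma=\gamma(X)-\langle S_+,X\rangle.$$

**Lemma 3** *At every iteration,*

$$\ell_+-\ell\le\mu\delta,\qquad(\lambda-\tau)D_\gamma\le\mu\delta,\qquad\gamma^\circ(G-G_+)^2\le2\tau\xi\delta.$$

*If $\delta\le1/12$, then also $(1-\eta)M\preceq M_+\preceq(1+\eta)M$, where $\eta=\sqrt{3\delta}$.*

**Proof:** Let $D_\phi$ be the left side of Lemma 1(b), and let $D_L=L(X)-L(X_+)+\langle G_+,X-X_+\rangle$. Both $X$ and $X_+$ lie in $\mathcal S_+$, so (9) at the next iteration gives

$$\begin{aligned}\tilde L(X)&=\ell_++N\mu_+-\tau\langle\Gamma_+,X\rangle+D_L+(\lambda-\tau)D_\gamma,\\ \tilde L(X_+)&=\ell_++N\mu_+-\tau\langle\Gamma_+,X_+\rangle.\end{aligned}$$

Substituting into (4) yields the identity

$$\delta=\frac{\ell_+-\ell}{\mu}+\frac{D_L}{\mu}+\frac{(\lambda-\tau)D_\gamma}{\mu}+D_\phi+N\omega(\mu_+/\mu).$$

Every term is nonnegative, hence at most $\delta$. A convex $\beta$-smooth function satisfies $D_L\ge\gamma^\circ(G-G_+)^2/(2\beta)$ [18, Theorem 2.1.5]. Since $\beta\mu=\tau\xi$, the three inequalities follow.

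By Lemma 1(b), each eigenvalue $t$ of $M^{-1}M_+$ has $\omega(t)\le\delta$. With $y=|t-1|$ we have $\omega(t)\ge y^2/(2+2y)$. If $\delta\le1/12$, this forces $y\le1/2$, and then $y^2\le3\delta$. ■

### A.3 Each expansion makes constant progress

**Lemma 4** *If $\delta\le1/12$, then $e(z)\le6\sqrt\delta$ for every nonzero $z\in\mathcal U_+\times\mathcal V_+$.*

**Proof:** Put $J=I-\mathcal D(S)\succeq0$ and $J_+=I-\mathcal D(S_+)\succeq0$. By (9), as quadratic forms,

$$\begin{aligned}H&=(\lambda-\tau)J+\tau M&&\text{on }\mathcal U\times\mathcal V,\\ H_+&=(\lambda-\tau)J_++\tau M_+&&\text{on }\mathcal U_+\times\mathcal V_+.\end{aligned}\tag{11}$$

Take an SVD $X=\sum_i\sigma_iu_iv_i^\top$ with $\sigma_i>0$, and set $w_i=(u_i,v_i)/\sqrt2\in\mathcal U\times\mathcal V$. Then $Mw_i=(1-h_i)w_i$, and all other eigenvalues of $M$ are at least one. Let $T=\{i:h_i\ge1/2\}$. Write $z=x+q$, where $x=\sum_{i\in T}c_iw_i$ and $q$ is orthogonal to these $w_i$. Then

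$$z^\top Mz\ge x^\top Mx+\tfrac12\|q\|^2.\tag{12}$$

We bound the three terms in

$$z^\top(\tau M-H)z=z^\top(\tau M-H_+)z+x^\top(H_+-H)x+(z+x)^\top(H_+-H)q.$$

*First term.* By (11) and Lemma 3, it is at most $\eta\tau\,z^\top Mz$.

*Second term.* We have $\sum_i\sigma_iw_i^\top Jw_i=\gamma(X)-\langle S,X\rangle=0$. Since $J\succeq0$, this gives $Jx=0$, so

$$x^\top Hx=\tau\,x^\top Mx.\tag{13}$$

Similarly, $\sum_i\sigma_iw_i^\top J_+w_i=D_\gamma$. For $i\in T$, (3) gives $1/(1-h_i)\le3\tau\sigma_i/(2\mu)$. By Cauchy–Schwarz,

$$x^\top J_+x\le\Big(\sum_{i\in T}(1-h_i)c_i^2\Big)\sum_{i\in T}\frac{w_i^\top J_+w_i}{1-h_i}\le\frac{3\tau D_\gamma}{2\mu}\,x^\top Mx.$$

Together with (11), (13) and Lemma 3, this bounds the second term by $(\eta+\frac32\delta)\,\tau\,x^\top Mx$.

*Third term.* We have $\|z+x\|\le2\|z\|$ and $\|H_+-H\|_{\rm sp}\le\sqrt{2\tau\xi\delta}$. By (12), this term is at most

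$$4\sqrt\delta\,\sqrt{\xi\|z\|^2\cdot\tau z^\top Mz}\le2\sqrt\delta\,z^\top Kz.$$

Adding the three bounds gives $e(z)\le2\sqrt{3\delta}+\frac32\delta+2\sqrt\delta\le6\sqrt\delta$. ■

### A.4 Completing the proof

By Lemma 4, an expansion has $\delta\ge\min\{1/12,\alpha^2/36\}=\alpha^2/36$. By Lemma 3, a raise has $\delta\ge N/3$. Therefore

$$\Psi_0-\Psi_k\ge\alpha^2k/36.\tag{14}$$

It remains to bound $\Psi_k$ from below. Let $\Gamma^*$ have the singular vectors of $G^*$ and singular values $(\sigma_i(G^*)-\lambda+\tau)_+/\tau$. Then

$$\gamma^\circ(\Gamma^*)\le1,\qquad\|\Gamma^*\|_F^2=r_\tau,\qquad\gamma^\circ(G^*-\tau\Gamma^*)\le\lambda-\tau.$$

Using convexity of $L$ and $\langle G^*,X^*\rangle=\lambda s^*$, we obtain for every $X$

$$\tilde L(X)+\tau\langle\Gamma^*,X\rangle\ge L(X)+\langle G^*,X\rangle\ge f^*.$$

Let $g_k=f^*-\ell_k\in(0,2\Delta]$ and $\theta=1-g_k/(2\Delta)$. Since $\tilde L\ge0$ and $f^*\le\Delta$,

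$$\tilde L(X)+\theta\tau\langle\Gamma^*,X\rangle-\ell_k\ge\theta f^*-\ell_k\ge g_k/2.$$

Now apply Lemma 1(d) and the formula $\min_{\mu>0}(a/\mu+N\log\mu)=N+N\log(a/N)$:

$$\Psi_k\ge N+N\log\frac{g_k}{2N}+r_\tau\log\frac{g_k}{2\Delta}.$$

Since $\mathcal S_0=\{0\}$, we have $\Psi_0=N+N\log(2\Delta/N)$. Thus $\Psi_0-\Psi_k\le(N+r_\tau)\log(4\Delta/g_k)$, and (14) yields

$$g_k\le4\Delta\exp\Big(-\frac{\alpha^2k}{36(N+r_\tau)}\Big).$$

If no raise has occurred, then $f(\hat X_k)-f^*\le\Delta\le g_k$. Otherwise, apply (10) at the last raise. As $\operatorname{rank}\hat X_k\le\dim\mathcal V_k\le k$, it gives $f(\hat X_k)-f^*\le(1+3k/N)g_k$. ■

## B Proof of Proposition 1

By Appendix A with $\alpha=1/2$, it suffices to show that whenever $a:=\|G\|_{\rm sp}-\lambda-\xi>0$, the Lanczos run finds edge at least $1/2$ with probability at least $1-\zeta$.

Let $b=\lambda_{\max}(B)=\max_ze(z)$. Since $M\preceq2I$, inserting a leading singular pair in (6) gives $b\ge1+a/(2\tau+\xi)>1$.

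To bound the smallest eigenvalue, split an arbitrary $z\in\mathbb R^{n+m}$ as $x+q$, as in Lemma 4. If $q\neq0$, then (6) gives

$$e(q)\ge1-\frac{a+2\lambda+2\xi}{\tau/2+\xi}\ge-4b-\frac{4\lambda}{\tau}.$$

Let $E=\tau M-H$. By (13), which does not depend on $\delta$, we have $x^\top Ex=0$. Hence

$$z^\top Ez=2q^\top Eq-(q-x)^\top E(q-x).$$

Moreover, $(q-x)^\top K(q-x)=z^\top Kz\ge q^\top Kq$. It follows that $e(z)\ge-9b-8\lambda/\tau>-17b\lambda/\tau$. So $B+(17b\lambda/\tau)I$ is positive definite, with largest eigenvalue at most $18b\lambda/\tau$.

For a positive definite matrix of order $d$, the probability that $j$ Lanczos steps from a uniform random start estimate the largest eigenvalue with relative error above $\varepsilon$ is at most $1.648\sqrt d\,e^{-\sqrt\varepsilon(2j-1)}$ [19, Theorem 4.2]. Shifting a matrix does not change its Ritz vectors. Taking $\varepsilon=\tau/(36\lambda)$ therefore gives edge at least $b/2>1/2$ within the stated number of steps. A union bound over the $k$ calls finishes the proof. ■

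## C Proof of Theorem 2

We first verify Lemma 1 for (7), with $n$ replacing $\operatorname{rank}Z$ in (c) and $\|\Gamma'\|_F^2$ in (d). Note that $\det M=\det(A-\Gamma\Gamma^\top)$, and that $\gamma^\circ(\Gamma')\le1$ exactly when $\Gamma'\Gamma'^\top\in\Theta$.

(a) The maximizer exists because the feasible set is bounded and the objective tends to $-\infty$ as $M$ becomes singular. It is unique by strict concavity, and equals $(A_0,0)$ at $Z=0$. If $Z\in\mathcal S$, projecting the rows of $\Gamma$ onto $\mathcal V$ preserves $\langle\Gamma,Z\rangle$ and cannot decrease $A-\Gamma\Gamma^\top$. Hence $\Gamma\in\mathcal S$.

(b) Since $\Theta$ is convex, (8) holds with any pair $(A',\Gamma')\in\Theta\times\mathbb R^{n\times m}$ in place of the maximizer at $Z_+$. The earlier proof therefore applies.

(c) Take $\Gamma'\in\partial\gamma(Z)$ and $A'=\Gamma'\Gamma'^\top$, so that the corresponding $M'$ is positive semidefinite. Block inversion gives $M^{-1}\succeq\operatorname{diag}(0,I_m)$, so $\operatorname{tr}(M^{-1}M')\ge m$. Then (8) gives $\langle\Gamma'-\Gamma,Z\rangle\le n$.

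(d) Insert $\theta\Gamma'$ and $A=\theta^2\Gamma'\Gamma'^\top+(1-\theta^2)A_0$ in (7).

Lemmas 2 and 3 and Section A.4 now apply with $\tau=\lambda$ and $\Gamma^*=G^*/\lambda$, with $n$ replacing both $\operatorname{rank}X$ and $r_\tau$. Only Lemma 4 needs a substitute: we must show that an expansion has $\delta\ge1/36$.

Assume $\delta\le1/12$, and let $(u,v)$ be the added pair. Write $v=\bar v+q$ with $\bar v\in\mathcal V$ and $q\perp\mathcal V$. Set $z=(u,v)$ and $x=(u,\bar v)$. Since $\Gamma q=0$, $PG=\lambda\Gamma$ and $u^\top Au\le1$,

$$z^\top Mz=x^\top Mx+\|q\|^2\le2-2u^\top G\bar v/\lambda.$$

The expansion test $u^\top Gv>\lambda+\xi$ thus implies

$$2u^\top Gq>c:=\lambda z^\top Mz+2\xi.$$

On the other hand, $q\in\mathcal V_+$ gives $G_+q=\lambda\Gamma_+q$. By Lemma 3,

$$\begin{aligned}2u^\top G_+q&=\lambda\big[z^\top(M-M_+)z-x^\top(M-M_+)x\big]\le2\eta c,\\ 2u^\top(G-G_+)q&\le2\sqrt{2\lambda\xi\delta}\,\|q\|\le\sqrt\delta\,c.\end{aligned}$$

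Therefore $1<(2\sqrt3+1)\sqrt\delta$, and so $\delta>1/36$. ■

## D Proofs of Theorem 3 and Proposition 2

**Proof of Theorem 3:** We use a block version of Nesterov's tridiagonal quadratic [18]. A single new vector can involve all $p$ of its chains, so we measure progress by a determinant.

*The instance.* Let $d=4k+3$, and write $X=(X_1,\dots,X_d)\in\mathbb R^{p\times pd}$ in square blocks. Define

$$L(X)=\tfrac12\|X_1-I\|_F^2+\tfrac12\sum_{i<d}\|X_{i+1}-X_i\|_F^2+\tfrac14\|X_d\|_F^2+\tfrac18\|X\|_F^2.$$

The Hessian has spectrum in $[1/4,17/4]$, so we take $\beta=17/4$. Also $\Delta=p/2$. With the conventions $X_0=I$ and $X_{d+1}=X_d/2$, block $i$ of the gradient is $\frac94X_i-X_{i-1}-X_{i+1}$.

Let $X^*_i=2^{-i}I$. Then $\nabla L(X^*)=-X^*/4$, and all $p$ singular values of $X^*$ equal a number $\sigma$ with $\sigma^2\in[1/4,1/3]$. Hence $X^*$ minimizes $f$ for $\lambda=\sigma/4$, and $\kappa=34p/\sigma^2\in[102p,136p]$.

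*An invariant.* Let $Q$ be the block shift $Q(y_1,\dots,y_d)=(y_2,\dots,y_d,0)$. We claim that, for $j\le k$, the space $\mathcal V_j$ is supported on the first $j$ blocks and is invariant under $Q$.

Suppose this holds for some $j<k$. Every available gradient row has the form $\frac94y-Qy-Q^\top y-a$, with $y\in\mathcal V_j$ and $a$ supported on the first block. Such a row is supported on the first $j+1$ blocks. Its image under $Q$ is $\frac94Qy-Q^2y-y\in\mathcal V_j$. The claim follows by induction.

*The determinant.* Put $t=\frac18\,3^{-2k/p}$. Suppose $X$ has rows in $\mathcal V_k$ and violates the theorem, that is, $f(X)-f^*\le pt^2/16$. Strong convexity gives $\|X-X^*\|_F^2\le pt^2/2$. So there is a subspace $Y\subseteq\mathbb R^p$ of dimension at least $p/2$ on which $\|(X-X^*)^\top y\|\le t\|y\|$.

For unit $y\in Y$, the vector $(Q-\frac12I)X^{*\top}y$ is supported on the last block and has norm $2^{-d-1}\le t/2$. Therefore

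$$\|X^\top y\|\ge\sigma-t\ge\tfrac14,\qquad\|(Q-\tfrac12I)X^\top y\|\le\tfrac32t+\tfrac12t=2t.$$

Let $R$ be the restriction of $Q-\frac12I$ to $\mathcal V_k$, and let $j=\dim\mathcal V_k\le k$. We have shown that at least $p/2$ singular values of $R$ are at most $8t\le1$. The others are at most $3/2$. Since $Q$ is nilpotent,

$$2^{-j}=|\det R|<(8t)^{p/2}(3/2)^j=3^{-k}(3/2)^j\le2^{-j},$$

a contradiction. ■

**Proof of Proposition 2:** Let $n=m=2k+1$, $\lambda=1$, and

$$L(X)=\tfrac12(\operatorname{tr}X-2)^2+\tfrac12\|X\|_F^2.$$

Assumption 1 holds with $\beta=\Delta=2$. If $X$ has rank at most $j$ and trace $t$, then $\|X\|_{\rm tr}\ge|t|$ and $\|X\|_F^2\ge t^2/j$. Hence

$$f(X)\ge\tfrac12(t-2)^2+t+\frac{t^2}{2j}\ge\frac32+\frac1{2(j+1)}.$$

For $j=n$, equality holds at $X=I/(n+1)$, so $f^*=\frac32+\frac1{4(k+1)}$. Taking $j=k$ proves the claim. ■
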